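\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\usepackage[noend]{algorithmic}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}

\title{The Price of Bounding Contributions Once\\ in Node-Private Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When each training example concerns several people, the cheapest way to limit anyone's influence is to select a bounded-degree set of examples once and then train as usual. Bobocea and Smith (2026) obtain node-level differential privacy by repeating the selection for every coordinate of every gradient. They ask whether one selection can suffice, and leave hypergraphs open. We determine the cost of selecting once on graphs, and prove that it is higher on hypergraphs.

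First, the random-order greedy selection used as a baseline for node privacy is itself node-stable. With degree bound $D$, inserting a node changes $\tilde O(D^{3/2})$ selected edges with high probability, and the exponent $3/2$ is tight. Second, among all one-time selections that keep a constant fraction of the usable data on graphs of maximum degree $\Delta$, the optimal sensitivity is $\Theta(D\log(\Delta/D))$. A deterministic quasilinear-time algorithm attains it, and supports pure and Gaussian privacy. Third, with three people per example, every such selection has sensitivity $D\cdot 2^{\Omega(\sqrt{\log(\Delta/D)})}$, and one person can change an $\Omega(1/\log n)$ fraction of the greedy selection on $n$ nodes.
\end{abstract}

\section{Introduction}

Differentially private (DP) training \cite{DMNS} adds noise in proportion to the largest influence that one person can have. This influence is hard to control when examples are shared. An email belongs to its sender and to its recipients, so a collection of emails is a graph or hypergraph whose nodes are people and whose edges carry examples. \emph{Node-level} DP \cite{BBDS,KNRS,CZ} hides the presence of a node together with all of its edges.

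Ganesh et al.~\cite{GMMSW} train on such data in two phases. They greedily select a subgraph of maximum degree $D$, without reading the examples, and then run a private optimizer on it. The selection is cheap and works with any optimizer. Their analysis, however, treats the graph as public. For a fixed scanning order, one new node can change the selection everywhere.

Bobocea and Smith~\cite{BS} protect the graph as well. Using a Lipschitz extension of Aden-Ali et al.~\cite{ASSSU}, they select a new subgraph for each coordinate of each transformed gradient. They match the accuracy of a two-phase baseline that uses a randomized greedy selection, but their implementation is 21 to 36 times slower and stores all per-example gradients. They pose the problem of proving stability for a selection made only once, and they note that their method does not cover hypergraphs.

We study one-time selection under the accuracy requirement suggested by their experiments. There, the best $D$ lies far below the maximum degree. A useful selection must therefore keep many examples on \emph{every} input, as greedy does, including inputs that violate the degree bound.

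\subsection{Contributions \& Results}

Table~\ref{tab:results} summarizes our results.

\begin{table}[h]
\centering
\caption{Node sensitivity of a sum of edge values in $[-1,1]$, for methods that keep a constant fraction of the largest degree-$D$ subgraph. Inputs have $n$ nodes and maximum degree $\Delta\gg D$. The first two columns are proved here.}
\label{tab:results}
\begin{tabular}{llll}
\toprule
 & Random-order greedy & Best one-time selection & New selection for each sum\\
\midrule
Graphs & $\tilde\Theta(D^{3/2})$ & $\Theta(D\log(\Delta/D))$ & $D$ \cite{ASSSU,BS}\\
3-uniform hypergraphs & $\Omega(Dn/\log n)$ for $D=\Theta(\log n)$ & $D\cdot2^{\Omega(\sqrt{\log(\Delta/D)})}$ & $O(D)$, by linear programming \cite{KNRS,CZ}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The baseline is already node-private}
On simple graphs, shuffling the edges is enough to make greedy stable (Theorem~\ref{thm:greedy}). The two-phase pipeline thus satisfies node-level DP with no change except to its noise level. The noise must grow by a factor of $\tilde\Theta(\sqrt D)$, where the tilde hides logarithms of $n$ and $1/\delta$. On hypergraphs the same pipeline fails almost as badly as possible, even with a secret order (Theorem~\ref{thm:attack}).

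\paragraph{The optimal one-time selection}
We give a deterministic reweighting of the edges with sensitivity $O(D\log(\Delta/D))$ (Theorem~\ref{thm:soft}). We prove a matching lower bound for all one-time selections, whatever their running time or use of randomness. For hypergraphs, the lower bound exceeds every power of $\log\Delta$ and of $\log n$ (Theorem~\ref{thm:lower}). Reselecting for each sum therefore achieves a sensitivity that no one-time selection can.

\paragraph{Technical contribution: token speeds and fingerprinting}
The difference between two greedy runs is carried by tokens that move along alternating paths. We prove an exact identity that expresses a token's speed through the fluctuation of one node's load. This fluctuation has order $\sqrt D$, and there are $D$ tokens.

For the lower bound, we encode a random parameter in the frequencies of different types of nodes. Every large matching must correlate with the parameter. Integration by parts bounds the same correlation by the sensitivity. This reduces the problem to finding a small linear-algebraic gadget. A hypercube gives the bound for graphs, and a cubic graph of large girth gives the bound for hypergraphs.

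\subsection{Definitions}

Write $X\approx_{\varepsilon,\delta}Y$ if $\Pr[X\in O]\le e^\varepsilon\Pr[Y\in O]+\delta$ for all events $O$, and likewise with $X$ and $Y$ exchanged. A mechanism is $(\varepsilon,\delta)$-DP if its outputs on neighboring inputs are related in this way. It satisfies $\mu$-Gaussian DP ($\mu$-GDP) if these outputs are at least as hard to distinguish as $N(0,1)$ and $N(\mu,1)$.

We use two facts from \cite{DRS}. Answering $T$ adaptive queries of $\ell_2$ sensitivity $s$ with Gaussian noise of standard deviation $s\sqrt T/\mu$ is $\mu$-GDP. Also, the outputs of a $\mu$-GDP mechanism on neighbors are within total variation distance $\mu/\sqrt{2\pi}$.

\subsection{Contribution Bounding for Network-Structured Data}

Graphs and hypergraphs have no repeated edges. Two inputs are \emph{neighbors} if one is obtained from the other by deleting a node and all edges that contain it. For an integer $D\ge1$, let $\nu_D(G)$ be the largest number of edges in a subgraph of $G$ with maximum degree at most $D$. Given edge weights $w$, the \emph{load} of a node $u$ is $\ell_u=\sum_{e\ni u}w_e$. Absent edges have weight zero.

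\begin{definition}
A \emph{one-shot projection} is a possibly randomized map from $G=(V,E)$ to weights $w(G)\in\R_{\ge0}^E$ with all loads at most $2D$. It does not read the examples on the edges. It is \emph{$\alpha$-retaining} if $\E\sum_e w_e(G)\ge\alpha\,\nu_D(G)$ for every input $G$. Its \emph{sensitivity} on a class of inputs is the largest value of $\|\E w(G)-\E w(G')\|_1$ over neighbors in the class.
\end{definition}

Selecting a subgraph is the case of $0/1$ weights. Allowing real weights and loads up to $2D$ only strengthens our lower bounds. So does comparing expectations, since $\|\E w(G)-\E w(G')\|_1$ is at most the expected distance under any coupling.

\subsection{Related Work}

\paragraph{Projections for node privacy}
Day, Li, and Lyu~\cite{DLL} showed that greedy selections on neighboring graphs differ along alternating paths. Jain, Smith, and Wagaman~\cite{JSW} proved that the selected edges are stable when few nodes have high degree, and their algorithm abstains otherwise.

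The closest result is the randomized projection of Aden-Ali et al.~\cite{ASSSU}, which gives each node a noisy cutoff. It is one-shot and keeps many edges on every graph. It yields approximate DP, with the degree bound raised to $(1+o(1))D+\mathrm{polylog}(n)/\varepsilon^2$. It is preferable to ours when $D$ is large. Our upper bounds do not depend on $\varepsilon$, and Theorem~\ref{thm:soft} also gives pure and Gaussian DP. Random orders appear as well in the distributed selection of Cohen-Addad et al.~\cite{CELZ}.

\paragraph{Sensitivity of matchings}
Random greedy matching changes by $O(1)$ edges in expectation when an \emph{edge} is deleted \cite{CHK}, and its \emph{size} is stable when a node is deleted \cite{BGM}. For $D=1$, a polylogarithmic bound as in Theorem~\ref{thm:greedy} follows from known bounds on its dependency depth \cite{BFS,FN}. Our contribution there is the tight dependence on $D$. Yoshida and Zhou~\cite{YZ} state degree-independent sensitivity bounds for approximate matching. By Theorem~\ref{thm:lower}, no such bound holds for node deletions at any constant ratio.

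Kumabe and Yoshida~\cite{KY} showed that loads are $\ell_1$-stable when edge weights grow continuously, and we use this idea in Theorem~\ref{thm:soft}. Raising weights in geometric steps is standard for fractional matchings (e.g., \cite{BHI}). The new ingredient is a slowdown rule that also makes the individual weights stable.

\paragraph{Proof techniques}
Our concentration lemma follows Chatterjee's use of Stein's method \cite{Cha}. Our lower bound adapts the correlation argument of fingerprinting and score attacks \cite{BUV,DSSUV,CWZ}, with the matching in the role of the estimator.

\section{Methods}

This section presents the two projections and then their privacy guarantees.

\subsection{Random-Order Greedy}

The algorithm $\textsc{Greedy}(G)$ scans the edges in a uniformly random order. It accepts an edge if each endpoint lies in fewer than $D$ edges accepted so far. On $r$-uniform inputs it is $1/r$-retaining.

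\begin{theorem}\label{thm:greedy}
Let $G,G'$ be neighboring graphs with at most $n$ nodes, let $\delta\in(0,1)$, and put $\Lambda=2\ln(4n^3/\delta)$. Scan both graphs in the same random order. With probability at least $1-\delta$,
\[
|\textsc{Greedy}(G)\,\triangle\,\textsc{Greedy}(G')|\le 24(D\Lambda)^{3/2}+20D\Lambda^2 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:greedy}.
\end{proof}

\subsection{An Optimal Projection}

Greedy loses a factor of $\sqrt D$ because a node stops accepting edges abruptly. Algorithm~\ref{alg:soft} slows it down gradually. For $0\le\ell<2D$, define
\[
y(\ell)=\min\{1,\,2-\ell/D\},\qquad \phi(\ell)=y(\ell)^2 .
\]

\begin{algorithm}[h]
\caption{$\textsc{SoftGreedy}(G,D)$}
\label{alg:soft}
\begin{algorithmic}[1]
\REQUIRE Graph $G=(V,E)$, degree bound $D$, a number $\Delta\ge D$ that bounds all degrees
\STATE $K\gets\lceil\log_{3/2}(\Delta/D)\rceil$, \quad $t\gets(2/3)^K$, \quad $w_e\gets t$ for all $e\in E$
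\FOR{$K$ rounds}
  \STATE $\ell_u\gets\sum_{e\ni u}w_e$ for all $u\in V$
  \STATE $w_{uv}\gets w_{uv}+\frac t2\,\phi(\ell_u)\phi(\ell_v)$ for all $uv\in E$
  \STATE $t\gets 3t/2$
\ENDFOR
\RETURN $w$
\end{algorithmic}
\end{algorithm}

Increasing $\Delta$ only adds initial rounds in which every $\phi(\ell_u)$ equals $1$. The output therefore does not depend on the choice of $\Delta$.

\begin{theorem}\label{thm:soft}
Algorithm~\ref{alg:soft} is a $\frac12$-retaining one-shot projection with weights in $[0,1]$. It gives weight $1$ to every edge whose endpoints both have degree at most $D$. It runs in time $O((|V|+|E|)(K+1))$, and its sensitivity on graphs of maximum degree at most $\Delta$ is at most
\[
S(\Delta):=2D\bigl(1+\lceil\log_{3/2}(\Delta/D)\rceil\bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:soft}.
\end{proof}

\subsection{Privacy Analysis}

Let $n\ge D$ be a public upper bound on the number of nodes. We assume nothing about the degrees.

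\begin{corollary}\label{cor:privacy}
The following hold at the node level on graphs.
\begin{enumerate}
\item Suppose $\mathcal A(M)\approx_{\varepsilon,\delta'}\mathcal A(M')$ whenever $|M\triangle M'|$ is at most the bound in Theorem~\ref{thm:greedy}. Then $\mathcal A(\textsc{Greedy}(G))$ is $(\varepsilon,\delta'+\delta)$-DP.
\item Compute $w$ once by Algorithm~\ref{alg:soft}. Run $T$ steps of gradient descent using $\sum_e w_e\bar g_e$, where $\bar g_e$ is the gradient at $e$ clipped to $\ell_2$ norm $C$. Gaussian noise of standard deviation $C\,S(n)\sqrt T/\mu$ gives $\mu$-GDP.
\item Keep each edge independently with this probability $w_e$, and run $\mathcal A$ on the result. If $\mathcal A$ is $(\varepsilon,0)$-DP for single examples, the pipeline is $((e^\varepsilon-1)S(n),0)$-DP. If $\mathcal A$ is $(\varepsilon,\delta')$-DP for groups of $2S(n)+\ln(1/\delta)$ examples, the pipeline is $(\varepsilon,\delta'+\delta)$-DP.
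\end{enumerate}
\end{corollary}
\begin{proof}
For (1), condition on the shared order. For (2), each weighted sum has $\ell_2$ sensitivity at most $C\,S(n)$.

For the first claim in (3), the probability of an output event is affine in each $w_e$. Its values at $w_e=0$ and $w_e=1$ are within a factor $e^\varepsilon$, so its logarithm is $(e^\varepsilon-1)$-Lipschitz in $\ell_1$. For the second, couple the two samples edge by edge. The number $X$ of disagreements is a sum of independent indicators with mean at most $S(n)$. Hence $\E e^X\le e^{2S(n)}$, and Markov's inequality applies.
\end{proof}

In (1) and (3), $\mathcal A$ can be minibatch DP-SGD with its usual amplification by subsampling. None of the three pipelines stores per-example gradients or treats coordinates separately.

\section{Lower Bounds}

\subsection{Attacks on Greedy}

The next theorem shows that the exponent in Theorem~\ref{thm:greedy} is tight. It does not rely on any coupling, so keeping the order secret does not help.

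\begin{theorem}\label{thm:attack}
In each case below there are neighbors $G,G'$, values $x_e\in\{\pm1\}$, and numbers $s,s'$ with the following property. With probability $1-o(1)$, the sum of $x_e$ over the greedy selection equals $s$ on $G$ and $s'$ on $G'$.
\begin{enumerate}
\item Graphs with $O(D^3)$ nodes and $s'-s\ge D^{3/2}$, as $D\to\infty$.
\item 3-uniform hypergraphs with $n$ nodes, $D=\Theta(\log n)$, and $s'-s=\Omega(Dn/\log n)$, for a sequence $n\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:attack}.
\end{proof}

Noise of scale $o(s'-s)$ thus reveals the extra node with probability tending to $1$. In the second case, the whole selection has at most $Dn/3$ edges.

\subsection{All One-Shot Projections}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\alpha\in(0,1]$, and suppose that
\[
\kappa:=\frac{\ln(\Delta/D)}{\ln(2/\alpha)}\ge C .
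\]
On inputs of maximum degree at most $\Delta$, every $\alpha$-retaining one-shot projection has sensitivity at least
\[
c\,\alpha D\,\kappa\quad\text{for graphs},\qquad\qquad c\,\alpha D\,2^{c\sqrt\kappa}\quad\text{for 3-uniform hypergraphs}.
\]
Both bounds are witnessed by inputs with at most $n=D\exp(C\ln^3(\Delta/D))$ nodes.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For every fixed $\alpha\le\frac12$, Theorems~\ref{thm:soft} and~\ref{thm:lower} match on graphs.

Keeping fewer examples does not remove the cost. Suppose a projection has sensitivity $S$, and let $P=\max\{1,S/(\alpha D)\}$, which measures its noise per retained example. Its expected loads are at most $S$, because deleting a node removes all of its edges. Hence $(D/S)\E w$ is a $1/P$-retaining projection with sensitivity $D$. Applying Theorem~\ref{thm:lower} to it gives, for every $\alpha$,
\[
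P=\Omega\!\left(\frac{\log(\Delta/D)}{\log\log(\Delta/D)}\right)\ \text{on graphs},\qquad P\ge2^{\Omega(\log^{1/3}(\Delta/D))}\ \text{on 3-uniform hypergraphs}.
\]

A randomized projection could in principle hide its sensitivity behind its own randomness. For small privacy parameters it cannot.

\begin{corollary}\label{cor:noise}
In the setting of Theorem~\ref{thm:lower}, let $S$ be the stated lower bound. Suppose that releasing $\sum_e w_ex_e+N(0,\sigma^2)$, for edge values $x_e\in\{\pm1\}$, is node-level $\mu$-GDP with $\mu\le\frac12(S/(Dn))^{3/2}$. Then $\sigma>S/(2\mu)$.
\end{corollary}
\begin{proof}
Take the witnessing neighbors, and let $x_e$ be the sign of $\E w_e(G')-\E w_e(G)$, with ties broken arbitrarily. The two noiseless sums lie in $[-Dn,Dn]$, and their means differ by at least $S$. If $\sigma\le S/(2\mu)$, add noise until $\sigma=S/(2\mu)$. The normal distribution function satisfies $|\sqrt{2\pi}(\Phi(x)-\frac12)-x|\le|x|^3/6$. The probabilities of a positive output therefore differ by at least
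\[
\frac1{\sqrt{2\pi}}\left(\frac S\sigma-\frac{(Dn)^3}{3\sigma^3}\right)\ge\frac{4\mu}{3\sqrt{2\pi}},
\]
which contradicts $\mu$-GDP.
\end{proof}

\section{Discussion}

One-time contribution bounding is compatible with node privacy on graphs, even in its simplest randomized form. Its best possible sensitivity carries a logarithmic factor, and a third person per example makes this factor superpolylogarithmic. The repeated projection of \cite{BS} therefore has an advantage that better preprocessing cannot reproduce.

Several gaps remain. Theorems~\ref{thm:greedy} and~\ref{thm:attack} differ by logarithmic factors, and we prove no matching upper bound for hypergraphs. Corollary~\ref{cor:noise} needs a small $\mu$. Some such restriction is to be expected, since the projection of \cite{ASSSU} does hide its sensitivity once $D\ge\mathrm{polylog}(n)/\varepsilon^2$. Finally, all our bounds are worst-case, and we ran no experiments. Greedy may be much more stable on real networks.

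\section*{LLM usage considerations}
The results and text of this paper were produced by an LLM.

\appendices

\section{Stability of Random-Order Greedy}
\label{app:greedy}

Let $G'$ be $G$ with an extra node $v^*$. We may assume $D\le n$, since otherwise all edges are accepted. Generate the order by giving each edge an independent uniform arrival time in $[0,1]$. The \emph{residual} of a node is its capacity minus its number of accepted edges. A node is \emph{open} if its residual is positive.

Let $M_b$ be the greedy output on $G'$ when $v^*$ has capacity $b$ and every other node has capacity $D$. Then $M_0=\textsc{Greedy}(G)$ and $M_D=\textsc{Greedy}(G')$. Fix $b<D$, and call the runs that produce $M_b$ and $M_{b+1}$ the \emph{twin runs}.

At all times, the residuals of the twin runs differ at exactly one node, and there by exactly one. We say that this node holds the \emph{token}. Initially it is $v^*$. If the token is at $u$, the runs disagree on an arriving edge exactly when the edge is $uy$, the residuals of $u$ are $0$ and $1$, and $y$ is open. The node $u$ is then closed in both runs, and the token moves to $y$. Let $X(t)$ count the moves up to time $t$, so that $|M_b\triangle M_{b+1}|=X(1)$.

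\begin{lemma}\label{lem:insert}
Suppose an edge has not arrived by time $t$ in a greedy run, and both its endpoints are open at time $t$. If it is inserted at any earlier time, then it is accepted, and no other decision up to time $t$ changes.
\end{lemma}
\begin{proof}
The edges accepted by time $t$, together with the new edge, respect all capacities. By induction on arrivals, each of them is accepted, and each previously rejected edge still has a closed endpoint.
\end{proof}

\subsection{An exchange identity}

Fix a node $u$ and a time $t\in(0,1)$. The \emph{relaxed runs} are the twin runs stopped at time $t$, with the capacity of $u$ made infinite. An edge $uy$ is
\begin{itemize}
\item \emph{addable} if it has not arrived and $y$ is open at time $t$ in both relaxed runs;
\item \emph{removable} if both relaxed runs accept it and deleting it changes no other decision in either.
\end{itemize}
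Let $N$ and $R$ count the addable and removable edges at $u$. Let $Q\ge R$ count the edges at $u$ accepted in both relaxed runs. Put
\[
F=tN-(1-t)R .
\]
For a bounded function $\Gamma$ of the history up to time $t$, let $\Gamma^y$ be its value after $uy$ is inserted at an independent uniform time in $[0,t]$. Then
\begin{equation}\label{eq:exchange}
(1-t)\,\E[R\,\Gamma]=t\,\E\sum_{uy\text{ addable}}\Gamma^y .
\end{equation}
To see this, fix $y$ and condition on the arrival times of all edges other than $uy$. Suppose that, without $uy$, the node $y$ is open at time $t$ in both relaxed runs. By Lemma~\ref{lem:insert}, $uy$ is removable if it has arrived, which has probability $t$, and it is addable otherwise. If $y$ is not open in both runs, then $uy$ is neither removable nor addable. Summing over $y$ proves \eqref{eq:exchange}.

\begin{lemma}\label{lem:conc}
Let $z=6\sqrt{D\Lambda}+5\Lambda$. Then $\Pr[F>z\text{ and }Q\le D]\le e^{-\Lambda}$.
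\end{lemma}
\begin{proof}
Inserting an addable edge lowers $N$ by one and raises $Q$ by one, since the graph is simple. It may make several other edges removable, so we first bound this effect.

Let $ux$ be accepted in both relaxed runs but not removable. Choose a run in which its deletion changes a decision, and consider the first changed edge. It has the form $xy$ with $y\ne u$, and it changes from rejected to accepted. Call $y$ the \emph{witness} of $ux$.

Now let $uy'$ be addable with $y'\ne y$. In the chosen run with $ux$ deleted, $y'$ is still open just after $xy$ arrives. By Lemma~\ref{lem:insert}, inserting $uy'$ leaves $xy$ accepted when $ux$ is deleted and rejected when $ux$ is present. So $ux$ remains non-removable. Hence inserting $uy$ raises $R$ by at most $1+m_y$, where $m_y$ counts the edges with witness $y$, and $\sum_y m_y\le Q$.

Let $\lambda=\min\{1/5,\sqrt{\Lambda/D}\}$ and $\xi=3\lambda^2/(1-2\lambda)$, so that $\xi\le5\lambda^2\le\lambda$. Put $\Psi=\lambda F-\xi Q$. We have shown that $\Psi-\Psi^y\le\lambda(1+m_y)+\xi$ for addable $uy$. Apply \eqref{eq:exchange} with $\Gamma=e^\Psi$, and use $1-e^{-x}\le x$ and $tN\le F+Q$:
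\[
\E[Fe^\Psi]=t\,\E\sum_{uy\text{ addable}}\bigl(e^\Psi-e^{\Psi^y}\bigr)
\le t\,\E\bigl[(2\lambda N+\lambda Q)e^\Psi\bigr]
\le\E\bigl[(2\lambda F+3\lambda Q)e^\Psi\bigr].
\]
This rearranges to $\E[\Psi e^\Psi]\le0$. Since $xe^x\ge e^x-1$, we get $\E e^\Psi\le1$. By Markov's inequality, the probability in the lemma is at most
\[
\exp(-\lambda z+5\lambda^2D)\le\exp\bigl(-\lambda(\sqrt{D\Lambda}+5\Lambda)\bigr)\le e^{-\Lambda}.\qedhere
\]
\end{proof}

\subsection{The speed of the token}

Let $\mathcal E_{u,k}$ be the event that the token is at $u$ at time $t$ and $X(t)=k$. Write $F_u$ for the variable $F$ at $u$.

\begin{lemma}\label{lem:speed}
$\displaystyle\frac{d}{dt}\Pr[X(t)>k]=\frac1{t(1-t)}\sum_u\E\bigl[F_u\one_{\mathcal E_{u,k}}\bigr]$.
\end{lemma}
\begin{proof}
Write $\mathcal E=\mathcal E_{u,k}$. On $\mathcal E$, the twin runs coincide with the relaxed runs. Indeed, $u$ is open up to time $t$ in one twin run. Suppose the other run rejected an edge only because $u$ was closed. Then $u$ held the token at that moment, and the token would have moved, closing $u$ in both runs.

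Let $\rho$ be the smaller residual of $u$ at time $t$ in the twin runs, and let $uy$ be addable. We claim that $\mathcal E$ holds after inserting $uy$ if and only if $\mathcal E$ and $\rho\ge1$ hold before. The ``if'' direction is Lemma~\ref{lem:insert}. Conversely, suppose $\mathcal E$ holds after the insertion. Before it, the relaxed runs make the same decisions on all other edges and leave $u$ strictly below its capacities. They therefore coincide with the twin runs, which gives $\mathcal E$ and $\rho\ge1$.

Now \eqref{eq:exchange} with $\Gamma=\one_{\mathcal E}$ reads $(1-t)\E[R\one_{\mathcal E}]=t\,\E[N\one_{\mathcal E}\one_{\rho\ge1}]$. Thus
\[
\E[F_u\one_{\mathcal E}]=t\,\E[N\one_{\mathcal E}\one_{\rho=0}].
\]
On $\mathcal E$, the token moves exactly when $\rho=0$ and an addable edge arrives. Each such edge arrives at rate $1/(1-t)$. Summing over $u$ completes the proof.
\end{proof}

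\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Let $\mathcal B_t$ be the event that $F_u>z$ at the node $u$ holding the token at time $t$. That node has $Q\le D$, so Lemma~\ref{lem:conc} gives $\Pr[\mathcal B_t]\le ne^{-\Lambda}$. Since $F_u\le n$, Lemma~\ref{lem:speed} yields
\begin{equation}\label{eq:flux}
\frac d{dt}\Pr[X(t)>k]\le\frac{z\Pr[X(t)=k]+n\Pr[X(t)=k,\ \mathcal B_t]}{t(1-t)} .
\end{equation}
We compare $X$ with a Poisson process on $[t_0,1-t_0]$, where $t_0=e^{-\Lambda}$. Put
\[
I(t)=\int_t^{1-t_0}\frac{ds}{s(1-s)}\le2\Lambda,\qquad
p(t,k)=\Pr\bigl[k+\Poi(zI(t))\ge4\Lambda z\bigr].
\]
Then $p(t,k+1)-p(t,k)\in[0,1]$, and $\partial_tp(t,k)$ equals this difference times $-z/(t(1-t))$. By \eqref{eq:flux},
\[
\frac d{dt}\,\E\,p(t,X(t))\le\frac{n^2e^{-\Lambda}}{t(1-t)} .
\]
Integrate over $[t_0,1-t_0]$. The expected number of edges arriving outside this interval is at most $n^2e^{-\Lambda}$. Also $\Pr[\Poi(m)\ge2m]\le e^{-m/3}$. Hence
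\[
\Pr[X(1)\ge4\Lambda z]\le e^{-2\Lambda z/3}+(2\Lambda+1)n^2e^{-\Lambda}\le(2\Lambda+2)n^2e^{-\Lambda}\le4n^2e^{-\Lambda/2}=\delta/n .
\]
A union bound over the $D\le n$ values of $b$ gives $|M_0\triangle M_D|\le4D\Lambda z$ with probability at least $1-\delta$.
\end{proof}

\section{The Optimal Projection}
\label{app:soft}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
Let $H(\ell)=\int_0^\ell dx/\phi(x)$. It equals $\ell$ for $\ell\le D$ and $D/y(\ell)$ for $\ell\ge D$, so $H(\ell)\le D/y(\ell)$ throughout. Let $N_u=\sum_{v:\,uv\in E}\phi(\ell_v)$. We claim that before and after each round,
\begin{equation}\label{eq:invariant}
w_e\le t,\qquad \ell_u<2D,\qquad tN_u\le H(\ell_u).
\end{equation}
Initially $\ell_u=tN_u\le D$. A round raises $\ell_u$ by $\frac t2\phi(\ell_u)N_u\le Dy(\ell_u)/2<2D-\ell_u$. Since $1/\phi$ is nondecreasing, $H(\ell_u)$ grows by at least $\frac t2N_u$, while $N_u$ does not grow. This proves \eqref{eq:invariant}. The final value of $t$ is $1$.

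\emph{Retention.} Let $U$ be the set of nodes with final load above $D$. It contains no node of degree at most $D$. Every edge that avoids $U$ has weight $1$. Thus
\[
\nu_D(G)\le D|U|+|\{e:e\cap U=\emptyset\}|\le2\sum_ew_e .
\]

\emph{Sensitivity.} Run the algorithm with the same $\Delta$ on $G$ and on $G'$, which has an extra node $v^*$. Primes refer to the second run. Fix a round. For $u\ne v^*$, put $\delta_u=\ell'_u-\ell_u$, $\phi_u=\phi(\ell_u)$, and $\phi_u'=\phi(\ell'_u)$. The \emph{light run} of $u$ is the run on $G$ if $\delta_u\ge0$, and the run on $G'$ otherwise. We have $\phi_u-\phi'_u=s_u\delta_u$ for some $0\le s_u\le2y_u/D$, where $y_u$ is the value of $y$ at $u$ in its light run.

For each common edge $uv$, write
\begin{equation}\label{eq:split}
\phi_u\phi_v-\phi'_u\phi'_v=a_{uv}(\phi_u-\phi'_u)+a_{vu}(\phi_v-\phi'_v).
\end{equation}
Here we order the endpoints arbitrarily and take $(a_{uv},a_{vu})=(\phi_v,\phi'_u)$ if $\delta_u\ge0$, and $(\phi'_v,\phi_u)$ otherwise. In both cases $a_{vu}=\min\{\phi_u,\phi'_u\}$. So, for either endpoint, its coefficient is at most the value of $\phi$ that the other endpoint has in its light run.

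Put $c_{uv}=\frac t2a_{uv}s_u\ge0$ and $c_u=\sum_vc_{uv}$. Applying \eqref{eq:invariant} in the light run of $u$ gives
\[
c_u\le\frac12\cdot\frac D{y_u}\cdot\frac{2y_u}D=1 .
\]
The round changes $w'_{uv}-w_{uv}$ by $-(c_{uv}\delta_u+c_{vu}\delta_v)$. The new load difference at $u$ is therefore
\[
(1-c_u)\delta_u-\sum_vc_{vu}\delta_v+(\text{increase of }w'_{uv^*}).
\]
Summing absolute values shows that $\|\delta\|_1$ grows by at most the increase of $\ell'_{v^*}$. These two quantities are equal initially, so $\|\delta\|_1\le\ell'_{v^*}<2D$ at all times.

Each round thus adds at most $\sum_uc_u|\delta_u|<2D$ to the distance on common edges. The edges at $v^*$ contribute less than $2D$ in total. The sensitivity is at most $2D(K+1)$.
\end{proof}

\emph{Remark.} The retention hypothesis in Theorem~\ref{thm:lower} is needed. Let $\chi(\ell)$ be $2-2\ell/D$ clipped to $[0,1]$, and output $\chi(\ell_u)\chi(\ell_v)$ at the final loads. These weights all equal $1$ on graphs of maximum degree at most $D/2$. A node with $\chi>0$ has at most $D$ neighbors with $\chi>0$, since the edges between them have $w_e=1$. The decomposition \eqref{eq:split}, applied to $\chi$, then bounds the sensitivity by $D\cdot\frac2D\|\delta\|_1+D\le5D$. This variant may discard an entire dense graph.

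\section{Attacks on Greedy}
\label{app:attack}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
We treat edge sizes $r=2$ and $r=3$ together. Let $C$ be a large constant.
\begin{itemize}
\item For $r=2$, take $m=D^2$, $K=\lceil\sqrt D\rceil$, and $\gamma=C\sqrt{\ln D/D}$.
\item For $r=3$, take $m$ large, $D=\lceil C\ln m\rceil$, $K=\lfloor\log_2(m/100)\rfloor$, and $\gamma=1$.
\end{itemize}
The nodes form layers $U_0,\dots,U_{K+1}$. The layer $U_0$ has $m+\zeta$ nodes, where $\zeta=0$ in $G$ and $\zeta=1$ in $G'$. Every other layer has $rm$ nodes.

A potential \emph{forward edge} of $u\in U_i$, for $i\le K$, consists of $u$ and $r-1$ nodes of $U_{i+1}$. Each such $u$ has $P=\binom{rm}{r-1}$ of them. Include each independently with probability $p_i$, where $p_0=1$ and $p_i=(1+\gamma)^{-i}/(2r)$ for $i\ge1$. Give the edges uniform arrival times, and put
\[
T_i=(1+\gamma/2)(1+\gamma)^i\,2D/P .
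\]
For large parameters, $\gamma\le1$, $T_K\le1$, and $(r-1)^K\le\gamma m/100$.

Build a set $M$ layer by layer. A node $u\in U_i$, $i\le K$, that lies in $b_u$ edges chosen by the previous layer chooses its $D-b_u$ earliest forward edges. We claim that with probability $1-o(1)$:
\begin{enumerate}
\item[(a)] $D-b_u\in(1\pm\gamma/8)D/r$ for every $u\notin U_0$;
\item[(b)] each $u\in U_i$, $i\le K$, has enough forward edges, and the last one it chooses arrives by time $T_i$ and, if $i\ge1$, after time $T_{i-1}$.
\end{enumerate}
Suppose both hold through layer $i$. The numbers $m_j$ of edges chosen by the layers satisfy $m_0=D(m+\zeta)$ and $m_j=Drm-(r-1)m_{j-1}$. Hence
\begin{equation}\label{eq:counts}
m_i=D\bigl(m+\zeta(1-r)^i\bigr).
\end{equation}
Condition on the earlier layers and on the unlabeled arrival times at each node of $U_i$. The chosen sets of forward edges are then independent and uniform given their sizes. For $u\in U_{i+1}$, the count $b_u$ is thus a sum of independent hypergeometric variables. Its mean $(r-1)m_i/(rm)$ is within $\gamma D/(50r)$ of $D-D/r$. Chernoff bounds apply to such sums \cite{Hoe}, so (a) fails at $u$ with probability $e^{-\Omega(\gamma^2D)}$.

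For (b), let $u\in U_i$ with $i\ge1$. Its numbers of forward arrivals by times $T_{i-1}$ and $T_i$ are binomial. The first mean is at most $(1-\gamma/4)D/r$, and the second equals $(1+\gamma/2)D/r$. For $u\in U_0$, the mean number of arrivals by time $T_0$ is at least $2D$. Given (a), property (b) therefore fails at $u$ with probability $e^{-\Omega(\gamma^2D)}$. A union bound over the $O(Km)$ nodes proves the claim.

Under (a) and (b), $M$ has maximum degree $D$. An omitted forward edge of $u$ arrives after all $D$ edges of $M$ at $u$. By induction on arrivals, $M$ is the greedy output. By averaging, we can fix the edge set so that this holds for both $G$ and $G'$ with probability $1-o(1)$ over the order.

Give the forward edges of $U_i$ the value $(-1)^i$. By \eqref{eq:counts}, the two sums are constants that differ by $D\sum_{i=0}^K(r-1)^i$. For $r=2$ this is at least $D^{3/2}$. For $r=3$ it is at least $Dm/200$, and $n=\Theta(m\log m)$.
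\end{proof}

\section{The General Lower Bound}
\label{app:lower}

Throughout, $r\in\{2,3\}$, and $|\cdot|$ denotes the Euclidean norm on vectors.

\begin{definition}
An \emph{$(A,L)$-gadget} is a regular $r$-partite $r$-uniform hypergraph with parts $V_1,\dots,V_r$ and edge set $E$, together with vectors $f(v),h(e)\in\R^d$ for its nodes and edges. Put
\[
g(e)=\sum_{v\in e}f(v),\qquad s(v)=\text{the average of }h(e)\text{ over }e\ni v .
\]
We require:
\begin{enumerate}
\item[(G1)] $f$ averages to zero on each part, and $h$ averages to zero on $E$;
\item[(G2)] $|f(v)|^2\le A$ and $|h(e)|\le1$ for all $v$ and $e$;
\item[(G3)] the average of $\ip{g(e)}{h(e)}$ over $E$ is at least $1$;
\item[(G4)] $\sum_j|g_j(e)|\,|s_j(v)|\le1/L$ for every edge $e$ and every node $v$.
\end{enumerate}
\end{definition}

Conditions (G2) and (G3) imply $r\sqrt A\ge1$.

\subsection{From gadgets to sensitivity}

\begin{lemma}\label{lem:main}
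Fix an $(A,L)$-gadget and $\alpha\in(0,1]$, and let $\tau=\lceil256r^2A\ln(8/\alpha)\rceil$. Suppose a deterministic map assigns nonnegative edge weights to $r$-partite hypergraphs, with loads at most $1$ and total weight at least $\alpha\nu_1$. Then its sensitivity $S$ is at least $\alpha L/(48r)$. This holds already on inputs with maximum degree $e^{O(\tau)}$ and with
\[
\exp\bigl(O\bigl(\tau\,(\tau+\ln(d|E|))\ln|E|\bigr)\bigr)
\]
nodes.
\end{lemma}

\begin{proof}
\emph{Parameters.} Let $B=\lceil e^{3\tau}\rceil$. For an integer $m$, put $\eta=m^{-1/2}$ and $k=\tau m$, so that $\eta^2k=\tau$. Let $\Theta_0$ be the set of $\vartheta\in[-1,1]^d$ such that
\[
|\ip\vartheta{h(e)}|\le1/\eta\quad\text{and}\quad|\ip\vartheta{f(v)}|\le\sqrt A/\eta\qquad\text{for all }e,v .
\]
By Hoeffding's inequality, a uniform $\vartheta$ lies outside $\Theta_0$ with probability $\beta\le2(r+1)|E|e^{-m/2}$. We can therefore choose $m=O(\tau+\ln(d|E|))$ so that
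\begin{equation}\label{eq:beta}
\beta\le\frac{\eta\alpha}{128\,kBrd\sqrt A}.
\end{equation}
Draw $\theta=(\theta^1,\dots,\theta^k)$ uniformly from $([-1,1]^d)^k$. Let $\mathcal G$ be the event that all $\theta^t$ lie in $\Theta_0$. Its complement has probability at most $k\beta\le1/4$.

\smallskip
\emph{Step 1: the instances.} The \emph{node types} in part $i$ are the tuples $v=(v^1,\dots,v^k)\in V_i^k$. Each part has the same number $N$ of types. The \emph{edge types} are the tuples $e\in E^k$, whose endpoints are taken coordinatewise. Define
\[
\rho(e)=\prod_{t=1}^k\bigl(1+\eta\ip{\theta^t}{h(e^t)}\bigr),\qquad
\rho(v)=\prod_{t=1}^k\bigl(1+\eta\ip{\theta^t}{s(v^t)}\bigr).
\]
The average of $\rho(e)$ is $1$ over all edge types and $\rho(v)$ over those that contain $v$. On $\mathcal G$, every factor lies in $[0,2]$.

To keep degrees small, draw independent variables $n_e\sim\Poi(BN/|E|^k)$, independently of $\theta$. Call $e$ \emph{kept} if $n_e\ge1$. Each sum $\sum_{e\ni v}n_e$ is $\Poi(B)$. Call $v$ \emph{heavy} if this sum exceeds $2B$, which has probability at most $1/B$. Set $a_v(\theta)=0$ if $v$ is heavy. Otherwise let $a_v(\theta)$ be $\rho(v)$ clipped to $[0,B]$.

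Given a vector $a$, form a random hypergraph $G_a$ as follows. Each type $v$ that is not heavy has $B^3$ potential nodes, present independently with probability $a_v/B$. Let $X_v$ be the number present, so $\E X_v=B^2a_v$. For each kept edge type, include all $r$-tuples of present nodes with the corresponding types. Every such input has degree at most $2B^{3r-2}$ and at most $r|E|^kB^3$ nodes.

Let $W_e(a)$ be the expected total weight that the map gives to edges of type $e$ in $G_a$, divided by $B^2$. This is a polynomial in $a$. The hypotheses give
\begin{equation}\label{eq:W}
\ell_v:=\sum_{e\ni v}W_e\le a_v,\qquad
W:=\sum_eW_e\ge\frac{\alpha\,\E\,\nu_1(G_a)}{B^2},\qquad
\sum_e\Bigl|\frac{\partial W_e}{\partial a_v}\Bigr|\le S .
\end{equation}
For the last bound, the derivative is $B^{-3}$ times a sum, over the potential nodes of type $v$, of the expected effect of inserting that node.

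From now on $a=a(\theta)$, and expectations also cover $\theta$ and $(n_e)$. We will bound from both sides the expectation of the correlation
\[
Z=\sum_eW_e\sum_{t=1}^k\ip{\theta^t}{g(e^t)} .
\]

\smallskip
\emph{Step 2: the instances have large matchings.} Fix $\theta\in\mathcal G$. Put $y_e=n_e\rho(e)/B$ and $y_v=\sum_{e\ni v}y_e$. Request $\lfloor B^2y_e\rfloor$ disjoint edges of each type $e$, and cancel requests at any node type that has too few nodes. The remaining requests can all be met. So
\[
\frac{\nu_1(G_a)}{B^2}\ge\sum_ey_e-\frac{\sum_en_e}{B^2}-\sum_v\Bigl(y_v-\frac{X_v}{B^2}\Bigr)_+ .
\]
The first two terms have expectations $N$ and $N/B$. Let $M_v\ge\rho(v)^2$ be the average of $\rho(e)^2$ over $e\ni v$. Then $y_v$ has mean $\rho(v)$ and variance $M_v/B$. For our fixed $\theta$,
\[
\E|y_v-\rho(v)|\le\sqrt{M_v/B},\qquad
\E[\rho(v)-a_v]\le\frac{\rho(v)^2+\rho(v)}B,\qquad
\E\Bigl|a_v-\frac{X_v}{B^2}\Bigr|\le\frac{\sqrt{\rho(v)}}B .
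\]
These bounds sum to at most $4(1+M_v)/\sqrt B$. Over uniform $\theta$, we have $\E M_v\le(1+\eta^2/3)^k\le e^\tau$. Since $\tau\ge256$, we conclude from \eqref{eq:W} that
\begin{equation}\label{eq:mass}
\E[W\one_{\mathcal G}]\ge\alpha N\Bigl(\frac34-\frac1B-\frac{4r(1+e^\tau)}{\sqrt B}\Bigr)\ge\frac{\alpha N}2 .
\end{equation}

\smallskip
\emph{Step 3: a large matching is correlated with $\theta$.} Put $\psi(v)=\sum_t\ip{\theta^t}{f(v^t)}$. By the definition of $g$, we have $Z=\sum_v\ell_v\psi(v)$. The loads in each part sum to $W$, and $\ell_v\le\rho(v)$ on $\mathcal G$. For any numbers $c_1,\dots,c_r$, it follows that on $\mathcal G$,
\begin{equation}\label{eq:threshold}
Z\ge W\sum_ic_i-\sum_i\sum_{v\in V_i^k}\rho(v)\bigl(c_i-\psi(v)\bigr)_+ .
\end{equation}

Define a random variable $Y_i$ as follows. Draw $\vartheta$ uniformly from $\Theta_0$. Draw $u\in V_i$ with density $1+\eta\ip\vartheta{s(u)}$ relative to the uniform distribution. Set $Y_i=\ip\vartheta{f(u)}$. Conditioned on $\mathcal G$, and with $v\in V_i^k$ drawn with density $\rho(v)$, the variable $\psi(v)$ is a sum of $k$ independent copies of $Y_i$. Moreover,
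\[
|Y_i|\le\sqrt A/\eta,\qquad \E Y_i^2\le\frac{2A}{3(1-\beta)}\le A .
\]
Let $q(\vartheta)$ be the average of $\ip\vartheta{g(e)}\ip\vartheta{h(e)}$ over $e\in E$. Its mean over $[-1,1]^d$ is at least $1/3$ by (G3), and $|q|\le rd\sqrt A$. By (G1) and \eqref{eq:beta},
\[
\sum_i\E Y_i=\eta\,\E[q(\vartheta)\mid\vartheta\in\Theta_0]\ge\eta\bigl(1/3-\beta rd\sqrt A\bigr)\ge\eta/4 .
\]

Choose $c_i=k\,\E Y_i-\eta k/(8r)$, so that $\sum_ic_i\ge\eta k/8$. Let $\lambda=\eta/(16rA)$. Then $|\lambda Y_i|\le1$, and so $\E e^{-\lambda Y_i}\le\exp(-\lambda\E Y_i+\lambda^2A)$. Using $x_+\le e^{\lambda x}/\lambda$, we obtain
\[
\E\Bigl[\one_{\mathcal G}\sum_{v\in V_i^k}\rho(v)(c_i-\psi(v))_+\Bigr]
\le\frac N\lambda\exp\Bigl(-\frac{\lambda\eta k}{8r}+k\lambda^2A\Bigr)
=\frac N\lambda\,e^{-\tau/(256r^2A)}
\le\frac{\alpha N\eta k}{128\,r}.
\]
The last step uses $e^{-\tau/(256r^2A)}\le\alpha/8$ and $\eta^2k\ge256r^2A$.

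Outside $\mathcal G$ we use the bound $|Z|\le NB\cdot kr\sqrt{dA}$. By \eqref{eq:beta}, that event contributes at most $\alpha N\eta k/128$ in absolute value. Combining these estimates with \eqref{eq:mass} and \eqref{eq:threshold} gives
\begin{equation}\label{eq:Zlower}
\E Z\ge\alpha N\eta k\Bigl(\frac1{16}-\frac1{128}-\frac1{128}\Bigr)\ge\frac{\alpha N\eta k}{32}.
\end{equation}

\smallskip
\emph{Step 4: low sensitivity limits the correlation.} For $x$ uniform on $[-1,1]$ and a Lipschitz function $\Gamma$, integration by parts gives $\E[x\Gamma(x)]=\E[\frac{1-x^2}2\Gamma'(x)]$. Apply this to each coordinate $\theta^t_j$ in the definition of $Z$:
\[
\E Z\le\frac12\,\E\sum_{t}\sum_v\sum_e\Bigl|\frac{\partial W_e}{\partial a_v}\Bigr|\sum_j|g_j(e^t)|\,\Bigl|\frac{\partial a_v}{\partial\theta^t_j}\Bigr| .
\]
Almost everywhere, $|\partial a_v/\partial\theta_j^t|\le\eta\,|s_j(v^t)|\,\rho_{-t}(v)$, where
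\[
\rho_{-t}(v)=\prod_{t'\ne t}\bigl|1+\eta\ip{\theta^{t'}}{s(v^{t'})}\bigr| .
\]
By (G4) and \eqref{eq:W}, it follows that $\E Z\le\frac{\eta S}{2L}\sum_t\sum_v\E\rho_{-t}(v)$.

For $v$ uniform in one part, the factors of $\rho_{-t}(v)$ are independent. A factor averages to $1$ when $\theta^{t'}\in\Theta_0$, and it is at most $1+\sqrt d$ otherwise. Its mean is thus at most $1+\beta\sqrt d\le1+1/k$. Hence $\sum_v\E\rho_{-t}(v)\le3rN$, and
\[
\E Z\le\frac{3rN\eta k\,S}{2L}.
\]
Comparing this with \eqref{eq:Zlower} gives $S\ge\alpha L/(48r)$.
\end{proof}

\subsection{Two gadgets}

\begin{lemma}\label{lem:cube}
For every $d\ge1$ there is a $(d/4,\,d)$-gadget with $r=2$, dimension $d$, and $d\,2^d$ edges.
\end{lemma}
\begin{proof}
Let $V_1,V_2$ be copies of $\{\pm1\}^d$. Join $x\in V_1$ to each $x'\in V_2$ that differs from it in exactly one coordinate. Put $f(x)=x/2$ on $V_1$ and $f(x')=-x'/2$ on $V_2$. If the edge $e$ flips coordinate $j$, then $g(e)$ is $x_j$ times the $j$th unit vector. Take $h=g$. Then $s(x)=x/d$ on $V_1$ and $s(x')=-x'/d$ on $V_2$. Conditions (G1)--(G4) follow.
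\end{proof}

With three endpoints per edge, $L$ can be exponential in $\sqrt A$.

\begin{lemma}\label{lem:tree}
For every $J\ge1$ there is an $(O(J^2),\,2^J)$-gadget with $r=3$ whose dimension and number of edges are $2^{O(J)}$.
\end{lemma}
\begin{proof}
For every $g_0$ there is a cubic graph with girth at least $g_0$ and $2^{O(g_0)}$ vertices \cite{ES}. Take $g_0=10(J+1)$ and pass to the bipartite double cover. Call its two sides \emph{points} and \emph{lines}. Our vectors are indexed by points.

For a vertex $x$, let $\sigma_j(x)$ be the indicator vector of the points at distance $j$ from $x$. Balls of radius $4J+3$ are trees. So for $1\le j\le4J+2$ of the appropriate parity, $\sigma_j(x)$ has $3\cdot2^{j-1}$ ones. For $j\le4J+1$, summing over the three neighbors of $x$ gives
\[
\sum_{x'\sim x}\sigma_j(x')=
\begin{cases}
\sigma_1(x)&j=0,\\
\sigma_2(x)+3\sigma_0(x)&j=1,\\
\sigma_{j+1}(x)+2\sigma_{j-1}(x)&j\ge2 .
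\end{cases}
\]
For a point $p$ and a line $l$, define
\[
f_0(p)=\sum_{j=0}^{J}(-\tfrac12)^j\sigma_{2j}(p),\qquad
h_0(l)=\sum_{j=0}^{2J}(-\tfrac12)^j\sigma_{2j+1}(l).
\]
Then $|f_0(p)|^2=1+3J/2$ and $|h_0(l)|^2=3(2J+1)=:H^2$. The sums over neighbors telescope:
\[
g_0(l):=\sum_{p\sim l}f_0(p)=(-\tfrac12)^J\sigma_{2J+1}(l),\qquad
s_0(p):=\frac13\sum_{l\sim p}h_0(l)=\sigma_0(p)+\frac{4^{-J}}3\,\sigma_{4J+2}(p).
\]
The vector $g_0(l)$ has $3\cdot4^J$ nonzero entries, each of magnitude $2^{-J}$. Hence $\ip{g_0(l)}{h_0(l)}=3$. For all $l$ and $p$,
\[
\sum_j|g_0(l)_j|\,|s_0(p)_j|\le2^{-J}\Bigl(1+3\cdot4^J\cdot\frac{4^{-J}}3\Bigr)=2\cdot2^{-J}.
\]

Let each $V_i$ consist of the pairs $(p,\zeta)$, where $p$ is a point and $\zeta=\pm1$. For each line $l$, each ordering $(p_1,p_2,p_3)$ of its neighbors, and each sign $\zeta$, include the edge $e$ with endpoints $(p_i,\zeta)\in V_i$. This hypergraph is $6$-regular. Set $f(p,\zeta)=\zeta Hf_0(p)/2$ and $h(e)=\zeta h_0(l)/H$. The signs give (G1). The computations above give (G2)--(G4) with $A=O(J^2)$ and $L=2^J$.
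\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $w$ be an $\alpha$-retaining one-shot projection with sensitivity $S$. Given an $r$-partite input $G$, form $G^{(D)}$ by replacing each node $v$ with nodes $(v,i)$ for $i\in\mathbb Z_D$. Replace each edge with $D^2$ copies, indexed by $i,j\in\mathbb Z_D$:
\[
\{(v_1,i),(v_2,j)\}\ \text{ if }r=2,\qquad\{(v_1,i),(v_2,j),(v_3,i+j)\}\ \text{ if }r=3 .
\]
This multiplies the degrees and the number of nodes by $D$. The copies of a matching form a subgraph of maximum degree $D$, so $\nu_D(G^{(D)})\ge D^2\nu_1(G)$.

Give each edge of $G$ the total expected weight of its copies under $w(G^{(D)})$, divided by $2D^2$. The resulting map has loads at most $1$ and total weight at least $(\alpha/2)\nu_1(G)$. Its sensitivity is at most $S/(2D)$, since one node of $G$ corresponds to $D$ nodes of $G^{(D)}$.

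Lemma~\ref{lem:main} now gives $S\ge\alpha DL/(48r)$ whenever an $(A,L)$-gadget exists with $A\le c'\kappa$, for a small absolute constant $c'$. This condition ensures that all inputs used have degree at most $\Delta$. For graphs, apply Lemma~\ref{lem:cube} with $d=\Theta(\kappa)$. For hypergraphs, apply Lemma~\ref{lem:tree} with $J=\Theta(\sqrt\kappa)$. In both cases $\tau$ and $\ln(d|E|)$ are $O(\ln(\Delta/D))$, which gives the bound on the number of nodes.
\end{proof}

\end{document}
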